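# Entrainment and Prediction in an Arbitrarily Evolving Chaotic Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an agent can predict a noisy one-dimensional environment by driving it with a weak force, planned in advance and applied without feedback. The map may change arbitrarily at every step within a class that contains the logistic maps: non-positive Schwarzian derivative, uniform derivative bounds, and boundedly many nondegenerate critical points. The agent knows the initial state and the rule by which the map changes. The noise is bounded by $\sigma$, and neither force nor noise can eject the state from its domain. We prove (i) that a force of amplitude $F\ge C\sigma^{1/3}\log(1/\sigma)$ entrains every such environment for all time, with prediction error at most $C\sigma F^{-2}\log^2(1/\sigma)$; (ii) that for this class the error bound is optimal up to the logarithm; and (iii) that without the Schwarzian condition no power law holds. Result (i) remains true when a second agent selects the maps, by a known rule, from the record of monotone branches visited. In that setting the threshold exponent $1/3$ is also optimal.

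## 1 Introduction

Weak signals applied without feedback can make a chaotic system regular. This has been observed in periodically driven oscillators [2, 3, 4], and it underlies the entrainment method of Hübler and Lüscher [5, 6]. Unlike feedback control [7], such methods need no measurements once the signal has started. Hübler and Pines [1] proposed entrainment as a strategy for *prediction*. In their simulations an agent facing a noisy, evolving logistic map drives it onto a goal trajectory, and the prediction error stops growing exponentially with the horizon. Their forces were unrestricted in size, and they left the cost of control for future work. Mettin and Kurz [8] later found numerically that weaker signals tolerate less noise.

The rigorous results we know of start from a fixed map or a particular family. Periodic modulation can create stable cycles in certain systems [9]. By density of hyperbolicity [10, 11, 12], every smooth interval map is close to one with an attracting cycle, although this gives no bound on the noise which the cycle tolerates. Near a Misiurewicz map, Dobbs and Korepanov [13] find attracting cycles whose immediate basins are comparable in size to the perturbation. In the opposite direction, Shen [14] proves expansion estimates for sequences of small perturbations of a fixed, sufficiently chaotic map. None of these results covers a map which keeps changing, and which may linger at bifurcations of every kind.

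Here we determine the worst-case trade-off between force, noise and prediction error when the evolution of the map is arbitrary. For the class defined in Sec. 2.1, and for an agent which knows the initial state and the rule of evolution, we show:

- A force $F\ge C\sigma^{1/3}\log(1/\sigma)$ always suffices for entrainment, with error at most $C\sigma F^{-2}\log^2(1/\sigma)$ (Theorem 1).
- Some environments in the class impose an error of order $\min(1,\sigma F^{-2})$ on every agent. If the Schwarzian condition is dropped, the noise can be amplified by $\exp(cF^{-1/4})$ (Theorem 2).
- An environment which responds to the branches visited can prevent entrainment whenever $F\le c\sigma^{1/3}$ (Theorem 3).

Hübler and Pines measure the squared error in units of the squared noise level. In those units the best guaranteed prediction error in the range of Theorem 1 is $F^{-4}$, up to logarithms.

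The proofs are self-contained. They use the classical cross-ratio inequality for maps with non-positive Schwarzian derivative [15]. The idea of steering with small forces by following a growing interval of reachable states comes from targeting [16]. One lower bound uses the slow channel familiar from intermittency [17].

In Sec. 2 we define the model, construct the control and prove Theorem 2. In Sec. 3 we introduce a second agent and prove Theorem 3. Open questions are collected in Sec. 4.

## 2 Systems with One Agent

### 2.1 The Environment and Its Evolution

The state $y_n$ lies in a compact interval $X_n$ of length at most 1, and evolves by
$$y_{n+1}=f_n(y_n)+F_n+\xi_n,\qquad |F_n|\le F,\quad |\xi_n|\le\sigma\le F. \tag{1}$$
Here $F_n$ is the agent's force and $\xi_n$ is noise, about which nothing else is assumed.

Fix an integer $B\ge2$. The critical points of a map divide its domain into closed intervals called **laps**. We require each $f=f_n$ to be $C^1$ and to satisfy:

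- **(A1)** $|f'|\le B$ and $|f'(x)-f'(x')|\le B|x-x'|$.
- **(A2)** There are at most $B$ critical points, and $|f(J)|\ge |J|^2/B$ for every interval $J$ contained in a lap.
- **(A3)** $|f'|^{-1/2}$ is convex between critical points.

Condition (A2) expresses the nondegeneracy of the critical points. For $C^3$ maps, (A3) says that the Schwarzian derivative is non-positive.

The environment is **prescribed** if $(X_n,f_n)$ depends only on $n$. More generally, it is **responsive** if $(X_n,f_n)$ may also depend on the laps visited at times $0,\dots,n-1$. A critical point shared by two laps is assigned to the left one. We always require $X_{n+1}$ to contain the $2F$-neighborhood of the image of the lap visited at time $n$, so that (1) is well defined.

For example, let $F\le1/16$, $X_n=[4F,1-4F]$ and $f_n(y)=p_ny(1-y)$. Every sequence $p_n\in[2,4-24F]$ gives an environment, with $B=8$.

### 2.2 The Agent: Control and Prediction

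The agent knows $y_0$ and the rule which produces the maps. It chooses the entire sequence $F_0,F_1,\dots$ in advance. Its **prediction error** is
$$\Delta=\sup_n\ \operatorname{diam}\{\,y_n : |\xi_k|\le\sigma \text{ for all } k\,\}.$$
Thus every realization of the noise stays within $\Delta$ of one trajectory known in advance, the goal dynamics. The agent is free to choose this goal. We write $\ell=\log(1/\sigma)$.

**Theorem 1.** *For every $B$ there is a constant $C$ with the following property. Suppose that $\sigma\le1/C$ and $F\ge C\sigma^{1/3}\ell$. Then for every prescribed or responsive environment satisfying (A1)–(A3), and every initial state, there is a force sequence with*
$$\Delta\le C\,\sigma\ell^2/F^2 .$$

Errors of the agent's model can be counted as noise. This gives a statement for the drifting logistic map of [1], whose future the agent does not know.

**Corollary 1.** *In the logistic example, let the noise be bounded by $\sigma_D$ and let $|p_{n+1}-p_n|\le\sigma_p$. Suppose the agent knows $y_0$ and an estimate $\hat p\in[2,4-24F]$ with $|\hat p-p_0|\le e_p$. Put*
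$$\sigma=\sigma_D+(e_p+m\sigma_p)/4 .$$
*If $\sigma$ and $F$ satisfy the hypotheses of Theorem 1, the agent can plan $m$ forces which make the next $m$ states predictable to within $C\sigma\ell^2/F^2$.*

*Proof.* Apply Theorem 1 to the constant parameter $\hat p$. During the first $m$ steps the true map differs from the model by at most $(e_p+m\sigma_p)/4$. ∎

At fixed $F$, the bound therefore grows at most linearly with the horizon, up to the logarithm, for as long as the hypotheses hold.

### 2.3 Construction of the Control

The agent keeps many possible plans open at once. Each plan is a narrow interval of states, and the intervals lie side by side. Critical points destroy some plans, while the force pushes the others apart and makes room for new ones. We show that the gain always exceeds the loss.

#### 2.3.1 Distortion

For disjoint intervals $I,J$ with gap $G$ and convex hull $S$, put
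$$\chi(I,J)=\frac{|I||J|}{|G||S|}.$$
The following facts are classical [15]. We include a proof for completeness.

**Lemma 1.** *Let $g$ be a $C^1$ map of an interval, without critical points, such that $|g'|^{-1/2}$ is convex.*

*(a) Compositions of such maps are again such maps, and $|g'|$ is unimodal (non-decreasing, then non-increasing).*

*(b) For fixed $P$, the quantity $g'(x)g'(P)(x-P)^2/(g(x)-g(P))^2$ is at most 1, and does not increase as $x$ moves away from $P$.*

*(c) $\chi(gI,gJ)\le\chi(I,J)$.*

*(d) For $\alpha\le1/2$, every interval $I$ has a subinterval $J$ with $|J|=\alpha|I|$ and $|g(J)|\le\alpha|g(I)|$.*

*Proof.* Put $U=|g'|^{-1/2}$. Since $g'=\pm U^{-2}$, we have $((a+bg)U)''=(a+bg)U''$ in the sense of distributions. So $(a+bg)U$ is convex wherever it is nonnegative.

For a composition $h\circ g$, apply this to the supporting lines $a+bx$ of $|h'|^{-1/2}$. It shows that $|(h\circ g)'|^{-1/2}$ has a local supporting line at every point, and so is convex. Unimodality of $|g'|$ follows from convexity of $U$. This proves (a).

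Next, $|g(x)-g(P)|\,U(x)$ is convex on each side of $P$ and vanishes at $P$. Its quotient by $|x-P|$ is therefore non-decreasing in $|x-P|$, with initial value $1/U(P)$. This is (b).

Integrating the bound in (b) and using $\iint_{I\times J}(x-x')^{-2}dx\,dx'=\log(1+\chi(I,J))$ gives (c).

If both end subintervals failed in (d), the middle of $I$ would have smaller mean slope than both ends, contrary to unimodality. ∎

#### 2.3.2 Chains and Platforms

Throughout Sec. 2.3 we use the parameters
$$\varepsilon=\frac F7,\qquad M=\Big\lfloor\frac{c_*\varepsilon}{\sigma\ell^2}\Big\rfloor,\qquad N=16M,\qquad \kappa=\frac1{2(B+2)^2},$$
$$w_*=\frac{\varepsilon}{2BN},\qquad \eta=\frac{C_1}{M^2w_*},\qquad W=\frac{C_2\,\ell M}{\varepsilon}.$$
The constant $C_1$ is fixed in Lemma 2 and $C_2$ after Lemma 4. Then $c_*$ is taken small. Finally, the constant of Theorem 1 is taken so large that
$$M\ge C_*\ell/\varepsilon^2 \tag{2}$$
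with $C_*$ as large as we need. Unnumbered constants $C$ below depend only on $B$, and not on $C_2$, $c_*$ or $C_*$. With these choices,
$$\sigma W\le C_2c_*/\ell,\qquad \sigma\le w_*,\qquad 3\sigma\le\frac{\varepsilon}{2N},\qquad \frac2M\le\eta\le\varepsilon,\qquad \frac1{w_*}\le \frac W2 .$$
Moreover, $\eta$ is of order $\sigma\ell^2/F^2$.

A **chain** is a sequence of closed intervals $J_0=\{y_0\},J_1,\dots,J_n$ of length at most $\eta$ with the following property. For $k<n$, the interval $J_k$ lies in a lap of $f_k$, and
$$|J_{k+1}|\ge|f_k(J_k)|+3\sigma,\qquad \operatorname{dist}(J_{k+1},f_k(J_k))\le5\varepsilon. \tag{3}$$
In a responsive environment the maps are those determined by these laps.

Let $F_k$ move the midpoint of $f_k(J_k)$ to the midpoint of $J_{k+1}$. Then $|F_k|\le F$, and for every noise sequence $y_k$ lies in the interior of $J_k$ for $k\ge1$. An infinite chain therefore proves Theorem 1. It is enough to find arbitrarily long chains, because there are finitely many laps at each step and the remaining conditions are closed.

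The last interval of a chain is called **reachable** at time $n$. For $n\ge1$, an interval of length at most $\eta$ which contains a reachable interval is itself reachable.

A **platform** is an interval $R$ all of whose closed subintervals of length $|R|/N$ are reachable at the same time, with the same history of laps. From (3) we obtain:

> **(P)** If $J$ is reachable at time $n$, lies in a lap, and $|f_n(J)|\le\varepsilon/(2N)$, then the interval of length $\varepsilon$ concentric with $f_n(J)$ is a platform at time $n+1$.

In particular, there is a platform at time 1. It remains to show that every platform is followed by a later one.

**We assume from now on that some platform $R$ has no later platform**, and derive a contradiction. We reset the clock so that $R$ occurs at time 0.

#### 2.3.3 The Evolution of a Platform

Let $x_0:[0,M]\to R$ be affine. We construct maps $x_n$ and shrinking blocks $A_n$ of consecutive integers, starting from $A_0=\{0,\dots,M-1\}$. For $i\in A_n$ we call $I_n^i=x_n([i,i+1])$ a **cell present at time $n$**, and write $w_n^i$ for its length.

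Given $A_n$, let $A_{n+1}$ be a longest run of its cells which contain no critical point of $f_n$. Let $V_n$ be their union. Let $g_n$ be $f_n$ followed by the dilation about the midpoint of $f_n(V_n)$ by the factor
$$\lambda_n=1+\varepsilon/|f_n(V_n)| .$$
The dilation moves points of $f_n(V_n)$ by at most $\varepsilon/2$. Put $x_{n+1}=g_n\circ x_n$. All chains below pass through the laps containing $V_0,V_1,\dots$, so they share one history.

Define the total dilation and the **exposure** of a cell to noise by
$$\Lambda_n=\lambda_0\cdots\lambda_{n-1},\qquad S_n^i=\sum_{k=0}^n\frac1{w_k^i}.$$
Let $T$ be the first time $n$ at which one of the following holds:

1. $\Lambda_n\ge32\ell/\kappa$;
2. $|A_n|<\kappa M$;
3. $S_n^i>W$ for some $i\in A_n$.

Since $\lambda_n\ge1+\varepsilon$, the time $T$ is finite. For $n<T$,
$$|A_{n+1}|\ge\frac{|A_n|-2B}{B+1}\ge\frac{|A_n|}{B+2}. \tag{4}$$
By Lemma 1, $|x_n'|$ is unimodal. Also, two blocks of $a$ and $a'$ present cells, separated by $m$ cells, satisfy
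$$\chi\le\frac{aa'}{m(a+m+a')}. \tag{5}$$

**Lemma 2.** *For $n\le T$ and $i\in A_n$ we have $w_*\le w_n^i\le\eta/2$. Every subinterval of $I_n^i$ of relative length*
$$\alpha_n^i=\frac1{16\Lambda_n}+3\sigma S_n^i\le\frac18$$
*is reachable. Moreover, $|f_n(I_n^i)|\ge w_*$ for $n<T$ and $i\in A_{n+1}$.*

*Proof.* At time 0 all cells have the same length, at most $1/M\le\eta/2$. Their subintervals of relative length $1/16$ are reachable, and hence so are the cells. Applying (P) and (A1) to a cell without critical points gives $Bw_0^i>\varepsilon/(2N)$. So $w_0^i\ge w_*$ and $T\ge1$.

Suppose the statements about cells hold at time $n<T$, and let $i\in A_{n+1}$. The cell $I_n^i$ is reachable, so (P) gives $w_{n+1}^i\ge|f_n(I_n^i)|\ge w_*$.

By (4), some $j\in A_{n+1}$ is separated from $i$ by at least $M/C$ cells. Gaps and hulls have length at most 1, so (5) gives $w_{n+1}^iw_{n+1}^j\le C/M^2$. Hence $w_{n+1}^i\le\eta/2$ for a suitable $C_1$.

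Since $S_{n+1}^i\le W+1/w_*\le2W$, we have $\alpha_{n+1}^i\le1/8$. By Lemma 1(d), there is a reachable $J\subset I_n^i$ with
$$|f_n(J)|+3\sigma\le\alpha_n^iw_{n+1}^i/\lambda_n+3\sigma\le\alpha_{n+1}^iw_{n+1}^i .$$
All of $I_{n+1}^i$ lies within $2\varepsilon$ of $f_n(J)$. So (3) holds for each of its subintervals of relative length $\alpha_{n+1}^i$. ∎

#### 2.3.4 Exposure to Noise

A narrow cell is sensitive to noise, but it is equally sensitive to the force. If it stays narrow for long and has room beside it, the agent can sweep out a new platform.

**Lemma 3.** *Let $z$ be a cell and $t$ an integer, with at least $\kappa M/8$ cells between $z$ and the point $x_0(t)$. Suppose that $z$ and both cells adjacent to that point are present at time $n_1<T$. Put $w_n=w_n^z$ and $d_n=\operatorname{dist}(x_n(t),I_n^z)$. Call $n\le n_1$ **roomy** if $d_n\ge100Nw_n$. Then*
$$\sum_{n\ \mathrm{roomy}}\frac1{w_n}\le C\ell M/\varepsilon .$$

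*Proof.* **Coordinates.** Put $D_n=|x_n'(t)|$. By unimodality, $D_n$ is at least the length of one of the two cells adjacent to $x_n(t)$. The same is true of $d_n$. Hence $D_n\ge w_*$, and
$$\sum_{n\le n_1}\Big(\frac1{w_n}+\frac1{d_n}+\frac1{D_n}\Big)\le4W. \tag{6}$$
On the union of $I_n^z$ and the gap between it and $x_n(t)$, use the coordinate
$$u=\frac{D_n}{|x-x_n(t)|}-\frac{D_n}{d_n}.$$
The gap becomes $[0,\infty)$. The cell becomes $[-\theta_n,0]$, where
$$\theta_n=\frac{D_nw_n}{d_n(d_n+w_n)} .$$

In these coordinates $g_n$ is an increasing map $\varphi_n$ fixing 0. Its derivative is the quantity in Lemma 1(b), with $P=x_n(t)$. Therefore
$$\varphi_n'\le1\ \text{ everywhere},\qquad \varphi_n'\ge\theta_{n+1}/\theta_n\ \text{ on }[0,\infty). \tag{7}$$
In particular, $\theta_n$ does not increase. Also $\theta_0\le C/M^2$ and $\theta_n\ge w_*^2\ge\sigma^2$. So the times $n\le n_1$ split into at most $C\ell$ windows, in each of which $\theta/2<\theta_n\le\theta$ for some $\theta\le\theta_0$. It suffices to bound the sum over one window by $CM/\varepsilon$.

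The density $\rho_n(u)=|du/dx|=(D_n/d_n+u)^2/D_n$ increases with $u$. For $u\ge0$ it is at least $\theta_n/w_n\ge\theta/(2w_n)$. Since $D_n/d_n^2=\theta_n(1/w_n+1/d_n)$ and $N^2\theta\le C$, (6) gives
$$\sum_{n\text{ in the window}}\rho_n(N\theta)\le C\theta W. \tag{8}$$
At a roomy time, $D_n/d_n\ge50N\theta$. Then on $[-\theta_n,N\theta]$,
$$(\log\rho_n)'\le\frac1{20N\theta},\qquad \frac{\max\rho_n}{\min\rho_n}\le2. \tag{9}$$

**The sweep.** Let $s$ be the first roomy time of the window. Put $r_s=0$ and $\omega_s=\theta/4$. For later times in the window define
$$\delta_{n+1}=\begin{cases}\min\big(\varepsilon\theta/(2w_{n+1}),\ N\theta-\varphi_n(r_n)\big)&\text{if }n+1\text{ is roomy},\\0&\text{otherwise},\end{cases}$$
$$r_{n+1}=\varphi_n(r_n)+\delta_{n+1},\qquad \omega_{n+1}=\big(\omega_n+3\sigma\rho_{n+1}(N\theta)\big)\,e^{\delta_{n+1}/(20N\theta)} .$$
By (7), $\frac12\sum_{s<k\le n}\delta_k\le r_n\le N\theta$. Hence $\sum\delta_k\le2N\theta$, and (8) gives
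$$\omega_n\le(\theta/4+C\sigma W\theta)\,e^{1/10}\le\theta/2 .$$

We claim that, in the coordinate $u$, every interval $[u-\omega_n,u]$ with $0\le u\le r_n$ is reachable at time $n$. Because $\rho_n$ increases and $\omega_n\le\theta_n$, such an interval has true length at most $w_n\le\eta$. At time $s$ the claim follows from (9) and Lemma 2.

For the inductive step take $u'\in[0,r_{n+1}]$, and write $u''=\min(u',\varphi_n(r_n))=\varphi_n(u)$. The interval $J=[u-\omega_n,u]$ is reachable. By (7), $g_n(J)\subset[u''-\omega_n,u'']$.

Put $\tilde\omega=\omega_n+3\sigma\rho_{n+1}(N\theta)$. The interval $[u''-\tilde\omega,u'']$ has true length at least $|f_n(J)|+3\sigma$. Shifting it by $u'-u''\le\delta_{n+1}$ multiplies its true length by at least $e^{-\delta_{n+1}/(20N\theta)}$, by (9). Extending it to $[u'-\omega_{n+1},u']$ restores this factor, since $\rho_{n+1}$ increases.

Finally, the true distance from $u''$ to $u'$ is at most $2w_{n+1}\delta_{n+1}/\theta\le\varepsilon$. So (3) holds, and the claim follows.

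**Conclusion.** Suppose $r_n=N\theta$ at a roomy time. By (9), every subinterval of $[0,N\theta]$ of relative true length $1/N$ has $u$-length at least $\theta/2\ge\omega_n$. Its true length is at most $2w_n\le\eta$. Thus $[0,N\theta]$ is a platform, contrary to our assumption.

It follows that $\delta_n=\varepsilon\theta/(2w_n)$ at every roomy time after $s$. The sum over the window is therefore at most $1/w_*+4N/\varepsilon\le CM/\varepsilon$. ∎

Call a cell of $A_{T-1}$ **central** if $A_{T-1}$ has at least $\kappa M/4$ cells on each side of it. Since $|A_{T-1}|\ge\kappa M$, every cell is separated from some central cell by at least $\kappa M/8$ cells.

**Lemma 4.** *For $n<T$ and $i\in A_n$ we have $S_n^i\le C\ell M/\varepsilon$.*

*Proof.* First let $b$ be central, and put $w_n=w_n^b$. Let $L_n$ be the total length of the cells present at time $n$. For $n\ge1$ we have $\log\lambda_{n-1}\ge\varepsilon/L_n$. So the times with $L_n\le1000Nw_n$ contribute to $S^b_{T-1}$ at most
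$$\frac1{w_*}+\frac{1000N}{\varepsilon}\log\Lambda_{T-1}\le C\ell M/\varepsilon .$$

At every other time, the cells on one side of $b$ have total length at least $400Nw_n$. By symmetry it suffices to treat the side of the smaller labels.

Let $a_n=\min A_n$ and $\gamma=10^{-6}\kappa^2$. Divide the times $n<T$ into at most $C$ groups according to the value of $\lfloor a_n/(\gamma M)\rfloor$. Fix a group, let $n_1$ be its last time, and apply Lemma 3 with $z=b$ and $t=a_{n_1}+1$. We check that the times under consideration in this group are roomy.

The block $E=x_n([a_n,t])$ has at most $2\gamma M$ cells, and $|E|+d_n\ge400Nw_n$. If $d_n\ge|E|$, the time is roomy. Otherwise $|E|\ge\max(d_n,w_n)$, and (5) gives
$$\frac{w_n}{3d_n}\le\chi(E,I_n^b)\le\frac{128\gamma}{\kappa^2M}.$$
Again $d_n\ge100Nw_n$. This proves the bound for central cells.

Now let $z$ be any cell. Choose a central cell $b$ separated from it by at least $\kappa M/8$ cells, and let $t$ be the label of the endpoint of $b$ nearer to $z$. Lemma 3 bounds the contribution of the roomy times. At the other times $d_n<1600Mw_n^z$, and (5) gives
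$$w_n^b\le\frac{C}{M^2}\,\frac{d_n}{w_n^z}\,(d_n+w_n^z+w_n^b)\le Cw_n^z+\frac CMw_n^b .$$
So $1/w_n^z\le C/w_n^b$, and the bound for $b$ applies. ∎

Choose $C_2$ so that the bound of Lemma 4 is at most $W/2$. Then $S_T^i\le W/2+1/w_*\le W$ for all $i\in A_T$. **The third stopping condition does not hold at $T$.**

#### 2.3.5 Losses at the Critical Points

We say that a **left cut** occurs at time $n$ if $a_{n+1}>a_n$. In that case the cell $a_{n+1}-1$ contains a critical point of $f_n$. Right cuts are defined symmetrically.

A cut strongly compresses the surviving cell next to it. If the following cut on the same side removed many cells, that cell would have to become narrower than $w_*$. The next lemma makes this precise.

**Lemma 5.** *Let $n<n'<T$ be the times of consecutive left cuts, and let $b$ be a central cell. The number $m=a_{n'+1}-a_{n'}$ of cells removed on the left at time $n'$ satisfies*
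$$m\le\frac{C}{M^2w_*\,w_n^b}.$$

*Proof.* Put $z=a_{n+1}=a_{n'}$. Let $E$ be the block of cells $\{z-1,z\}$ at time $n$. It contains a critical point, so (A1) and Lemma 2 give
$$B|E|^2\ge|f_n(I_n^z)|\ge w_* .$$
Let $L\le1$ be the length of $E$ together with all cells of $A_{n+1}$ at time $n$. By (5), $|E|\,w_n^b\le CL^2/M^2$. Hence
$$\sqrt{w_*/B}\le\frac{|E|}{L}\le\frac{C}{M^2w_n^b}\le\frac13, \tag{10}$$
where the last inequality uses (2). It suffices to prove
$$m\le C|E|/(Lw_*). \tag{11}$$
This is clear from (10) if $m\le3$, so assume $m\ge4$.

Let $E'_k$ be the block $\{z+m-1,z+m\}$ at time $k$. As for $E$, we have $B|E'_{n'}|^2\ge w_*$. Together with Lemma 1(c), this gives
$$\chi(I_{n+1}^z,E'_{n+1})\ge\chi(I_{n'}^z,E'_{n'})\ge w_*^{3/2}/\sqrt B. \tag{12}$$

On the other hand, $\chi(I_n^z,E'_n)\le4/m^2$ by (5). Let $G$ and $S$ be the gap and hull of these two intervals, and write $\mu(J)=|f_n(J)|/|J|$ for the mean slope. The step from $n$ to $n+1$ multiplies their cross-ratio by
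$$\frac{\mu(I_n^z)\,\mu(E'_n)}{\mu(G)\,\mu(S)}.$$
By (A1) and (A2),
$$\mu(I_n^z)\le B|E|,\qquad \mu(G)\ge|G|/B,\qquad \mu(E'_n)\le\mu(S)+B|S|\le(1+B^2)\mu(S).$$
Comparing with (12), we obtain
$$m^2\le C\,w_*^{-3/2}\,|E|/|G|. \tag{13}$$

Let $H$ be the block at time $n$ from cell $z+m-1$ to the last cell of $A_{n+1}$. Then $L=|E|+|G|+|H|$. By (10), one of $|G|$ and $|H|$ is at least $L/3$.

If $|G|\ge L/3$, then (13) gives $m^2\le Cw_*^{-3/2}|E|/L$. If $|H|\ge L/3$, then (5) gives
$$\frac{|E|}{3|G|}\le\chi(E,H)\le\frac4m,$$
and (13) gives $m^3\le Cw_*^{-3/2}$. In both cases (11) follows, because $|E|/(L\sqrt{w_*})\ge B^{-1/2}$. ∎

The same argument applies to right cuts. Summing over $n$, all cuts other than the first on each side remove at most
$$\frac{CW}{M^2w_*}\le\frac{C\,C_2\,\ell}{\varepsilon^2}$$
cells. By (2), this is at most $\kappa M$. Here the condition $F\ge C\sigma^{1/3}\ell$ is used in full.

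The two first cuts occupy at most two steps, to which (4) applies. Therefore
$$|A_T|\ge M/(B+2)^2-\kappa M=\kappa M .$$
**The second stopping condition does not hold at $T$.**

#### 2.3.6 Renewal

We conclude that $\Lambda_T\ge32\ell/\kappa$. If $c_*$ is small enough, then for every $i\in A_T$,
$$\alpha_T^i\le\frac{\kappa}{512\ell}+3\sigma W\le\frac{\kappa}{256\ell}.$$

The lengths $w_T^i$ lie in $[\sigma,1]$. They form a unimodal sequence, being moving averages of the unimodal function $|x_T'|$. So $A_T$ splits into at most $4\ell$ runs, in each of which the lengths differ by a factor of at most 2.

Choose a run of at least $\kappa M/(4\ell)$ cells, with lengths in $[w,2w]$, and let $R'$ be its union. Then
$$\frac{\kappa w}{64\ell}\le\frac{|R'|}{N}\le\frac w8 .$$
A subinterval of $R'$ of length $|R'|/N$ has at least half of its length in a single cell. It therefore covers a fraction at least $\kappa/(256\ell)$ of that cell, and is reachable by Lemma 2.

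Thus $R'$ is a platform at time $T\ge1$. This contradiction proves Theorem 1. ∎

### 2.4 The Limits of Control

**Theorem 2.** *There are constants $B$ and $c>0$ such that the following holds for every sufficiently small $F$.*

*(a) There are a prescribed environment satisfying (A1)–(A3) and an initial state such that, for every $\sigma\le F$ and every force sequence,*
$$\Delta\ge c\min(1,\sigma/F^2).$$

*(b) There are a prescribed environment satisfying (A1) and (A2) and an initial state such that, for every $\sigma\le F$ and every force sequence,*
$$\Delta\ge c\min\big(1,\ \sigma\exp(cF^{-1/4})\big).$$

Here and in Sec. 3.2 we work with intervals of length at most 3 and rescale afterwards. The domains are defined recursively: $X_0=\{y_0\}$, and $X_{n+1}$ is the $2F$-neighborhood of the image of $X_n$, or of the visited lap in the responsive case. To bound the domains it is thus enough to follow orbits perturbed by at most $2F$ per step. Each lower bound compares two trajectories which receive noise $+\sigma$ and $-\sigma$ at one step, and none otherwise.

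*Proof.* **The environment.** Put
$$h(x)=\frac{2x}{1+x}\ \text{ in case (a)},\qquad h(x)=x+x(1-x)^2\ \text{ in case (b)}.$$
In both cases $h$ is increasing, fixes 0 and 1, and has $h'(0)=2$. Let $T_j=h^{-j}$ on $[-1/10,1]$. The environment repeats the following round:

1. Apply $x\mapsto\operatorname{sgn}(x)\,h(|x|)$ a total of $m$ times.
2. Apply the fold $\psi$, where $\psi(x)=x^2+1/4$ for $|x|\le1/2$ and $\psi(x)=|x|$ otherwise.
3. Apply $h^{-1}$ a total of $m$ times.
4. Apply $x\mapsto3x/2-3/4$.

These maps satisfy (A1) and (A2) on the bounded domains found below. In case (a) they also satisfy (A3).

After $j$ steps of part 1, use the coordinate $t=\operatorname{sgn}(x)T_j(|x|)$. When $j$ steps of part 3 remain, use $t=T_j(x)$. Parts 1 and 3 then preserve $t$. Where $|x|\ge1/2$, the fold sends $t$ to $|t|$. Elsewhere its image has $t$ between 0 and $T_m(1/2)$.

**Effect of the force.** Where $T_j\le0.9$, both $T_j'$ and $|(\log T_j')'|$ are bounded by a number $Q_j$, as follows.

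In case (a), $T_j(x)=x/(2^j-(2^j-1)x)$, and we may take $Q_j=2^{j+1}$.

In case (b), put $v=1-x$. Then $1-h(x)=v(1-v+v^2)$ and $h'(x)=1-2v+3v^2$. Hence
$$h'(x)\ge\Big(\frac{1-h(x)}{1-x}\Big)^2,\qquad \frac1{1-h(x)}\le\frac1{1-x}+1 .$$
It follows that $T_i'(x)\le C(1-x)^{-2}\le C(j+1)^2$ for $i\le j$. By the chain rule we may take $Q_j=C(j+1)^3$.

Choose $m$ maximal such that $F\sum_{j\le m}Q_j$ is at most a small absolute constant. Then $2^m$ is of order $1/F$ in case (a), and $m$ is of order $F^{-1/4}$ in case (b).

With this choice, perturbations of size $2F$ displace $t$ by at most $0.01$ in total during a round. In part 3 we also have $x\ge-4F$, since $h^{-1}(x)\ge x/2$ for $x<0$. Starting from $y_0=1/2$, all orbits therefore satisfy $|t|\le0.9$. Moreover, the forces of one round multiply the $t$-distance of two trajectories by a factor of at least $0.9$.

**Growth of the error.** Suppose that at a fold both trajectories lie in $x\ge1/2$, or both lie in $x\le-1/2$. Then their $t$-distance at the next fold is larger by a factor of at least $1.35$. This cannot happen forever.

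At the first fold where it fails, either the trajectories are at least $1/4$ apart, or both lie in $[-3/4,3/4]$. On $[0,3/4]$ we have $T_m'\le C2^{-m}$, because $h^{-1}$ is smooth and attracts this interval to a fixed point of multiplier $1/2$. So their true distance is at least $c\min(1,2^m\tau)$, where $\tau$ is their initial $t$-distance.

In case (a), apply the noise just before the first fold. There $t\ge0.4$, so $T_m'\ge2^mt^2\ge2^m/10$ and $\tau\ge c\,2^m\sigma$. In case (b), apply it at the first step, which gives $\tau\ge c\sigma$. Both bounds follow. ∎

By (b), a force of order $\ell^{-4}$ can be too weak for entrainment once (A3) is dropped. Smoothness alone gives no power law.

## 3 Systems with Two Agents

### 3.1 The Leader and the Follower

Let one agent, the leader, commit itself to a force sequence. A second agent, the follower, records the laps which the state visits and chooses each map from this record. For the leader this is a responsive environment, so Theorem 1 has the following consequence.

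**Corollary 2.** *Let $\sigma$ and $F\le1/16$ satisfy the hypotheses of Theorem 1 with $B=8$. Suppose that a follower chooses the logistic parameter $p_n\in[2,4-24F]$ as an arbitrary function of $n$ and of the sides of $1/2$ on which $y_0,\dots,y_{n-1}$ lay. A leader which knows this function and $y_0\in[4F,1-4F]$ can attain $\Delta\le C\sigma\ell^2/F^2$ with a force of amplitude $F$.*

Conditions (A1)–(A3) are unaffected by adding constants to the maps. Theorem 1 therefore also covers a rival's known additive signal, of any strength and complexity, provided the margin condition of Sec. 2.1 still holds. An agent which can model its rival may thus entrain the environment with a much weaker force than the rival's.

### 3.2 A Follower That Prevents Entrainment

**Theorem 3.** *There are constants $B,C,c>0$ with the following property. For every sufficiently small $F$, there are a responsive environment satisfying (A1)–(A3) and an initial state such that $\Delta\ge c$ for every force sequence, whenever $CF^3\le\sigma\le F$.*

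*Proof.* **The follower's rule.** Let $q(x)=4x(1-x)$, and let
$$\beta(x)=\begin{cases}x/(1-x),&x\le1/3,\\ 1-\frac{81}{32}\,(x-\frac79)^2,&1/3\le x\le7/9,\\ 1-\frac{81}{4}\,(x-\frac79)^2,&x\ge7/9.\end{cases}$$
Both maps satisfy (A1)–(A3) on bounded intervals, and map each of their two laps in $[0,1]$ onto $[0,1]$.

Choose $\delta=2^{-j_1}$ with $16F\le\delta^2<64F$. Let $r=AF$, where $A$ is a large absolute constant, and let $j_2$ be maximal with $4^{j_2}r\le10^{-3}$. The follower cycles through three phases:

- **Compression.** Apply $x\mapsto x/2$ a total of $j_1$ times, then apply $x\mapsto x+3\delta$.
- **Channel.** Apply $\beta$ until it has been applied once in its right lap.
- **Stretching.** Apply $q$ until it has been applied $j_2$ times in succession in its left lap.

The process starts in the stretching phase, at $y_0=0$.

Consider orbits perturbed by at most $2F$ per step. Compression sends $[-1,2]$ into $[\delta,6\delta]$. In the channel the state increases until it enters the right lap, and it is at most $1+2F$. Stretching starts in $[-21F,1+2F]$, and each step in the right lap returns the state to this interval. A point with $|x|\le11r$ stays in $|x|\le1/10$ during $j_2$ steps of $q$. So all states lie in $[-1,2]$.

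We make one more modification. If $y_n$ lay in a right lap, the follower adds 5 to the output of $f_{n+1}$, and subtracts it again before applying $f_{n+2}$. Two trajectories whose laps first differ at time $n$ are then at least 2 apart at time $n+2$. Otherwise these shifts have no effect on distances, and we ignore them.

Apply noise $\pm\sigma$ at the first step. Suppose, for a contradiction, that the two trajectories always stay within $1/100$ of each other. Then they visit the same laps.

**Points near the origin.** Suppose that one of the two points has $|x|\le11r$, and that $q$ is then applied $j_2$ times, or $j_2-1$ times. Each step multiplies their distance by $4(1-x-x')\ge3$. Both $|x|$ and $|x-x'|$ have bounded sums over these steps, since they are dominated by geometric sequences. The total factor is therefore at least
$$c\,4^{j_2}\ge c/F. \tag{14}$$
In particular, the first compression starts with a distance of at least $c\sigma/F$.

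**Compression and channel.** Suppose compression starts with distance $D$. It ends with distance $\delta D$, so that $|1/x-1/x'|\ge D/(36\delta)$.

While both points are at most $1/3$, the map $\beta$ preserves $|1/x-1/x'|$. Each force multiplies this quantity by at least $(1+F/\delta)^{-2}$. Since $x_{n+1}\ge x_n+x_n^2/2$, there are at most $C/\delta$ such steps, and the product of the factors is at least $e^{-CF/\delta^2}\ge c$.

When one point first exceeds $1/3$, both exceed $1/5$. Their distance at that time is therefore
$$w\ge cD/\delta. \tag{15}$$

**Stretching.** We claim that the ensuing stretching phase ends, and that it ends with a distance of at least $cw^2/F$.

On $[0,1]$ use the metric
$$d(x,x')=\Big|\int_x^{x'}\frac{ds}{\sqrt{s(1-s)}}\Big|,\qquad 2|x-x'|\le d(x,x')\le\pi\sqrt{|x-x'|}.$$
On each lap, $q$ doubles $d$. The remaining steps of $\beta$ are bounded in number, and each multiplies $d$ by at least a constant. If both points lie at distance at least $s\ge r$ from $\{0,1\}$ after a force, that force has multiplied $d$ by at least $1-CF/s\ge0.9$. Let $Z=\{x\le r\}\cup\{x\ge1-r\}$. There are two cases.

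*One point enters $Z$ before stretching ends.* Just before the force which first brings this about, $d\ge cw$. The true distance, which that force does not change, is thus at least $cw^2$.

The point enters at $x\ge1-r$, because images of points outside $Z$ exceed $r+F$. The next step takes place in the right lap. It does not decrease the distance, and it brings the point to $|x|\le11r$. A full run of $j_2$ left steps follows, and (14) proves the claim.

*Both points avoid $Z$ until stretching ends.* Each step of $q$ then multiplies $d$ by at least $1.8$, so the phase does end. During its last $j_2$ steps the points lie in the left lap and satisfy $x_i\ge(3/2)^ir$. The factors $1-CF/x_i$ therefore have a product bounded below. Just before the last force, $d\ge c\,2^{j_2}w$. So the true distance is at least $c\,4^{j_2}w^2\ge cw^2/F$, as claimed.

**Conclusion.** By (15), one cycle takes the distance $D$ to at least $c_1D^2/F^2$, with an absolute constant $c_1>0$. If $\sigma\ge CF^3$ with $C$ large, the initial distance $c\sigma/F$ exceeds $2F^2/c_1$. The distance then at least doubles in every cycle, which is a contradiction. ∎

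## 4 Summary

Hübler and Pines suggested that an agent can make an evolving chaotic environment predictable by entraining it. For one-dimensional environments satisfying (A1)–(A3), and an agent with an accurate model, this is possible however the map evolves. A force of order $\sigma^{1/3}\log(1/\sigma)$ is enough. Above this threshold the best error that can be guaranteed is $\sigma/F^2$, up to logarithms. The polynomial cost depends on the Schwarzian condition and fails without it.

Several questions remain open.

- Our proof that the threshold exponent $1/3$ is optimal uses a responsive environment. For prescribed environments, Theorems 1 and 2 show that $F\approx\sigma^{1/3}$ is the threshold for making the error smaller than the force. For making the error merely small, they place the threshold only between $\sigma^{1/2}$ and $\sigma^{1/3}\log(1/\sigma)$.
- The environments in our lower bounds depend on $F$ and do not consist of logistic maps alone. The best exponents for the logistic family may be better.
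- The agent plans with knowledge of the whole rule of evolution. Corollary 1 removes this assumption only over a finite horizon and for slow drift.

It would also be interesting to know whether the logarithms can be removed, and which dissipative systems in higher dimensions obey a similar law.
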